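\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cd}{c^\dagger}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dv}{\operatorname{div}}

\title{Order-optimal Gauss--Newton regularization with nonzero residual
for the identification of a potential from several experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least squares identification of the potential in an elliptic
equation, in dimension $d\le3$, from interior observations of several states.
The problem is ill-posed and overdetermined, so modelling errors leave a nonzero
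residual. The gradient cone condition used to analyse trust-region
regularization with nonzero residual turns out to be false for it. We prove that
stationarity nevertheless forces a cancellation, which bounds the residual part
of the Hessian by a multiple of the Gauss--Newton part. This requires a convex or
$C^{1,1}$ domain, states without a common zero, and sources, exact data and
solution in $L^r$, with $r>d$ and $r\ge2$. For $d=2,3$ the bound fails at $r=d$.
We use it to construct a Lanczos trust-region method, stopped by a discrepancy
principle for the Laplacian of the gradient. Started near a nondegenerate local
minimizer, with a large enough discrepancy constant, the method converges as the
$L^2$ noise level $\delta$ tends to zero. It takes $O(|\log\delta|)$ steps, with
Krylov spaces of any dimension. For smoothness up to two derivatives it attains
the rates that are optimal at zero residual. The residual need not be known, and
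it may have any size below the one at which the solution stops being a minimizer.
\end{abstract}

\section{Introduction}
Let $F$ be a smooth map between Hilbert spaces, with derivative $J$, and let
$\cd$ be a local solution of the ill-posed problem
\begin{equation}\label{ls}
\min_c f(c)=\tfrac12\|F(c)-y\|^2 .
\end{equation}
If the model is imperfect, the residual $R=F(\cd)-y$ does not vanish even for
exact data. Given $y^\delta$ with $\|y-y^\delta\|\le\delta$, we can evaluate
\[
f_\delta(c)=\tfrac12\|F(c)-y^\delta\|^2,
\]
and we want approximations that tend to $\cd$ as $\delta\to0$, while $R$ stays
fixed and unknown.

Most of the theory of iterative regularization assumes $R=0$; see for instance
\cite{Bak,HNS,Hanke,Jin,HW,GLT}. It applies to \eqref{ls} if the residual is
counted as noise, but then the error bounds do not tend to zero with $\delta$.
For $R\ne0$, minimizers of the Tikhonov functional are studied in
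\cite{BEGNS,CK,Kok}. The geometric theory of Chavent and Kunisch \cite{CK}
assumes that images of segments have bounded curvature:
\begin{equation}\label{weak}
\|F''(c)(h,h)\|\le C\|J(c)h\|^2 .
\end{equation}
The work closest to ours is the elliptical trust-region method of Bellavia and
Riccietti \cite{BR}, with its Lanczos version by Bellavia, Donatelli and Riccietti
\cite{BDR}. These papers assume that, for $c,\tilde c$ near $\cd$,
\begin{equation}\label{cone}
\|\nabla f(\tilde c)-\nabla f(c)-J(c)^*J(c)(\tilde c-c)\|
\le(C\|\tilde c-c\|+\sigma)\|\nabla f(\tilde c)-\nabla f(c)\|,
\qquad\sigma<1 .
\end{equation}
The bound on $\sigma$ expresses that the residual is small. In \cite{BDR} the
error is shown to decrease when the Krylov space is large enough, and the number
of iterations is $O(\delta^{-2})$ under a lower bound on singular values. No
convergence rate is given there, and \eqref{cone} is not verified for the test
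problems.

This leaves open whether a Gauss--Newton iteration can regularize an actual
coefficient problem with nonzero residual, and how much accuracy the residual
costs. We answer both questions, locally, for the equation of the first test
problem of \cite{BDR},
\begin{equation}\label{intro-pde}
-\Delta u_i+cu_i=\varphi_i\ \text{ in }\Omega,\qquad
u_i=\zeta_i\ \text{ on }\partial\Omega,\qquad i=1,\dots,m,
\end{equation}
with $F(c)=(u_1,\dots,u_m)$ and $L^2$ norms for both $c$ and $F(c)$. Several
experiments are essential: for a single nonvanishing state, every stationary
point has zero residual. Our results are the following. Items (b)--(d) are proved
under Assumption \ref{ass}, which asks for a regular domain, for integrability
with an exponent $r>d$, and for states with no common zero.
\begin{itemize}
\item[(a)] Conditions \eqref{weak} and \eqref{cone} fail in every neighbourhood
of every stationary point with nonzero state (Proposition \ref{fails}).
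\item[(b)] The residual is almost orthogonal to the nearby tangent spaces:
\[
|\ip{R}{J(c)h}|\le C\|R\|_{L^r}\|J(c)(c-\cd)\|\,\|J(c)h\|
\]
for $c$ in an $L^2$ ball around $\cd$ (Theorem \ref{curv}). For $d=2,3$ the
condition $r>d$ is sharp.
\item[(c)] If the residual is multiplied by $t\ge0$, there is a threshold
$t^*>0$ such that $\cd$ is a nondegenerate minimizer for $t<t^*$ and is not a
minimizer for $t>t^*$ (Proposition \ref{threshold}).
\item[(d)] Near every nondegenerate minimizer, a Lanczos trust-region method with
a large enough discrepancy constant is regularizing. It stops after
$O(|\log\delta|)$ steps, for any Krylov dimensions. If the initial error lies in
the domain of $(-\Delta)^\nu$, $0<\nu\le1$, the final error is
$O(\delta^{\nu/(\nu+1)})$, which is optimal already for $R=0$ (Theorems
\ref{complexity} and \ref{main}). The method uses neither $\nu$ nor $\|R\|$, and
the noise only has to be in $L^2$.
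\end{itemize}
So the residual costs nothing in the order of accuracy, all the way up to $t^*$.
This range includes cases in which the residual part of the Hessian exceeds the
Gauss--Newton part in some directions. We know of no earlier result of this kind
for an overdetermined coefficient problem in function space.

The new ingredient is (b). Its proof uses the classical Liouville transformation
between potentials and conductivities, familiar from \cite{SU}. The method is not
the one of \cite{BDR}. It keeps from \cite{BR,BDR} the elliptical trust region,
the radius proportional to a gradient norm and the idea of stopping on the
gradient. It combines them with Bakushinskii's penalty \cite{Bak}, continuation in
the Tikhonov parameter as in \cite{Ramlau}, and a parameter-robust preconditioner
of the kind used in \cite{PW}.

Section \ref{s2} describes the problem and proves (a). Section \ref{s3} proves (b)
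and (c). The method is presented in Section \ref{s4} and analysed in Sections
\ref{s5} and \ref{s6}. Section \ref{s7} gives two examples.

\paragraph{Notations.}
The $L^2(\Omega)$ norm, for scalar or vector functions, is $\|\cdot\|$. The
products $u\cdot v$, $\nabla u:\nabla v=\sum_i\nabla u_i\cdot\nabla v_i$ and
$\ip uv=\int_\Omega u\cdot v$ are extended to complex functions
\emph{bilinearly}. We put $V=H^2(\Omega)\cap H^1_0(\Omega)$, with
$\|v\|_V=\|\Delta v\|$, and $K=(-\Delta)^{-1}:L^2\to V$. Thus
\[
\|Kh\|=\sup_{\|v\|_V\le1}|\ip hv|,\qquad
\|v\|_V=\sup_{\|Kh\|\le1}|\ip hv| .
\]
The constant $C$ may change from line to line, and $\asymp$ denotes two-sided
bounds with such constants.

\section{Preliminaries}\label{s2}
\subsection{The parameter identification problem}
Throughout, $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded domain that is
convex or of class $C^{1,1}$. We fix $r>d$ with $2\le r\le6$; the upper bound is
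no loss of generality. We allow a known coupling matrix
$M\in L^\infty(\Omega;\mathbb R^{m\times m})$ and set
\[
A_c=-\Delta+M+c,\qquad A_c^T=-\Delta+M^T+c .
\]
The choice $M=0$ gives \eqref{intro-pde}, and a diagonal $M$ gives experiments at
several energies. Let $\mathcal D$ be the open set of $c\in L^2(\Omega)$ for
which $A_c:V^m\to(L^2)^m$ is invertible. Then $A_c^T$ is invertible too, by the
Fredholm alternative. Given $\varphi\in(L^r)^m$ and $\zeta\in(W^{2,r})^m$, define
$F(c)=u_c$ by
\[
A_cu_c=\varphi,\qquad u_c-\zeta\in V^m .
\]

We use three standard facts.
\begin{itemize}
\item[(E1)] $\|\cdot\|_V$ is equivalent to the $H^2$ norm on $V$, and $K$ is an
isomorphism \cite{Gri}. The space $H^2$ is an algebra, embedded in
$C(\overline\Omega)\cap W^{1,6}$.
\item[(E2)] $\|\nabla v\|_\infty\le C\|\Delta v\|_{L^r}$ for $v\in V$. This
follows from $W^{2,r}$ regularity on $C^{1,1}$ domains \cite[Ch.~9]{GT}. On convex
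domains it follows from the bound $C|x-x'|^{1-d}$ for the gradient of the Green
function \cite{Fromm}.
\item[(E3)] $\|\phi v\|\le C\|\phi\|_{L^r}\|v\|_{H^1}$, by the H\"older and
Sobolev inequalities.
\end{itemize}
By (E1) and duality,
\begin{equation}\label{dual}
\|A_c^{-1}\phi\|=\sup_{v\in V^m\setminus\{0\}}
\frac{|\ip\phi v|}{\|A_c^Tv\|}\asymp\|K\phi\|,
\qquad
\|K(\chi h)\|\le C\|\chi\|_{H^2}\|Kh\| .
\end{equation}
Since $\|ev\|\le C\|e\|\|v\|_V$, Neumann series show that $c\mapsto u_c\in(H^2)^m$
is holomorphic on a small complex $L^2$ ball around any point of $\mathcal D$, and
that \eqref{dual} is uniform there. Differentiation gives
\begin{equation}\label{der}
J(c)h=-A_c^{-1}(hu_c),\quad
J(c)^*z=-u_c\cdot(A_c^T)^{-1}z,\quad
F''(c)(h,h)=2A_c^{-1}\big(hA_c^{-1}(hu_c)\big).
\end{equation}
In particular $\nabla f_\delta(c)\in V$ for all data in $L^2$.

\begin{assumption}\label{ass}
With $\Omega,r,M,\varphi,\zeta$ as above, the exact data $y$ belong to $(L^r)^m$,
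the point $\cd\in\mathcal D\cap L^r$ is stationary for $f$, and the vector
$u=F(\cd)$ vanishes nowhere in $\overline\Omega$.
\end{assumption}

We write $R=u-y$ and $p=(A_{\cd}^T)^{-1}R$. By \eqref{der}, stationarity means
\begin{equation}\label{stat}
u\cdot p=0\quad\text{in }\Omega .
\end{equation}
Both $\Delta u$ and $\Delta p$ are in $L^r$, so $u,p\in W^{1,\infty}$ by (E2). The
Hessian at $\cd$ is
\[
H=\nabla^2f(\cd)=B+S,\qquad B=J(\cd)^*J(\cd),\qquad
\ip{Sh}h=2\ip{hp}{A_{\cd}^{-1}(hu)} .
\]
For $m=1$, \eqref{stat} forces $R=0$. For $m\ge2$ the possible residuals at $\cd$
form an infinite-dimensional space. Indeed, if $W$ is any smooth, compactly
supported field of skew-symmetric matrices, then $p=Wu$ satisfies \eqref{stat}
and $R=A_{\cd}^Tp\in(L^r)^m$.

\subsection{The conditions in \cite{BR,BDR} and \cite{CK}}
\begin{proposition}\label{fails}
Let $y\in(L^2)^m$, and let $\cd\in\mathcal D$ be a stationary point with
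$F(\cd)\ne0$. Neither \eqref{weak} nor \eqref{cone} holds in any neighbourhood of
$\cd$. If $\nabla^2f(\cd)\ne0$, then $f$ is not convex in any neighbourhood of
$\cd$.
\end{proposition}
\begin{proof}
Let $c\in\mathcal D$, $\chi\in C_c^\infty(\Omega)$,
$h_\lambda=\chi\cos\lambda x_1$ and $v=\chi u_c$. Then
\[
A_c(h_\lambda u_c)-\lambda^2h_\lambda u_c
=(A_cv+2\partial_1^2v)\cos\lambda x_1-2\partial_1(\partial_1v\cos\lambda x_1).
\]
As $\lambda\to\infty$ the right-hand side tends to zero weakly in $H^{-1}$, and
$K:H^{-1}\to L^2$ is compact. By \eqref{dual},
$\lambda^2A_c^{-1}(h_\lambda u_c)-h_\lambda u_c\to0$ in $L^2$. Hence, for every
$z\in(L^2)^m$,
\[
\lambda^2\|J(c)h_\lambda\|^2\to0,\qquad
\lambda^2\ip z{F''(c)(h_\lambda,h_\lambda)}\to-\int_\Omega\chi^2J(c)^*z .
\]
Since $J(\cd)\ne0$, this excludes \eqref{weak}.

With $z=F(c)-y$ we get
$\lambda^2\ip{\nabla^2f(c)h_\lambda}{h_\lambda}\to-\int\chi^2\nabla f(c)$. If $f$
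is convex near $\cd$, the function $\nabla f(c)$ is therefore nonpositive for all
$c$ near $\cd$. Differentiating at $\cd$ in the directions $\pm h$ gives
$\nabla^2f(\cd)=0$.

Finally, \eqref{cone} implies
$\|(\nabla^2f(c)-J(c)^*J(c))h\|\le\sigma\|\nabla^2f(c)h\|$. If $-\kappa<0$ were in
the spectrum of $\nabla^2f(c)$, approximate eigenvectors would give
$\kappa\le\sigma\kappa$, because $J(c)^*J(c)\ge0$. So $f$ is convex near $\cd$ and
$\nabla^2f(\cd)=0$. The same inequality then gives $J(\cd)=0$, a contradiction.
\end{proof}

\section{Curvature in the direction of the residual}\label{s3}
The last proof shows the difficulty. At frequency $\lambda$ the Gauss--Newton
part of the Hessian has size $\lambda^{-4}$, while the residual part has size
$\lambda^{-2}$. Condition \eqref{stat} removes the leading term at $\cd$. We now
show that it removes two full orders, in a way that is stable under $L^2$
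perturbations of the potential.

\begin{theorem}\label{curv}
Under Assumption \ref{ass} there are $\rho,C>0$, independent of $y$, such that $F$
is holomorphic on the complex ball $\|c-\cd\|<\rho$ and, for all complex $e,h$
with $\|e\|<\rho$,
\begin{align}
C^{-1}\|Kh\|\le\|J(\cd+e)h\|&\le C\|Kh\|,\label{J}\\
|\ip R{J(\cd+e)h}|&\le C\|R\|_{L^r}\|Ke\|\,\|Kh\|.\label{R}
\end{align}
\end{theorem}
\begin{proof}
Put $c=\cd+e$. The radius $\rho$ will be reduced finitely many times. The argument
for \eqref{J} is the usual one for a single experiment, cf.\ \cite{HNS}. The upper
bound follows from \eqref{dual} and \eqref{der}. For the lower bound write
$h=\chi\cdot(hu_c)$, where $\chi=u/(u\cdot u_c)$ is bounded in $(H^2)^m$ because
$u$ has no zero.

Inequality \eqref{R} is homogeneous in $R$, so let $\|R\|_{L^r}=1$. Put
$p_c=(A_c^T)^{-1}R$. Since $\ip R{J(c)h}=-\ip h{u_c\cdot p_c}$, we have to prove
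\begin{equation}\label{goal}
\|u_c\cdot p_c\|_V\le C\|Ke\| .
\end{equation}

\emph{Step 1: a common factor.} Let $w=-(-\Delta+e)^{-1}e\in V$ and $g=1+w$, so
that $\Delta g=eg$. As in \eqref{dual},
\begin{equation}\label{w}
\|w\|_V\le C\|e\|,\qquad\|w\|\le C\|Ke\| .
\end{equation}
For small $\rho$, both $g$ and $1/g$ are bounded in $H^2$. For $\phi\in H^2$,
\begin{equation}\label{liou}
g(-\Delta+e)(g\phi)=-\dv(g^2\nabla\phi)=:\mathcal L\phi .
\end{equation}
Set $\tilde u=u_c/g$, $\tilde p=p_c/g$ and $Q=M+\cd I\in L^r$. The functions
$\tilde u,\tilde p$ are bounded in $H^2$, we have $\tilde u-u,\ \tilde p\in V^m$,
and
\begin{equation}\label{tilde}
\mathcal L\tilde u+g^2Q\tilde u=g\varphi,\qquad
\mathcal L\tilde p+g^2Q^T\tilde p=gR .
\end{equation}

\emph{Step 2: the quotients gain one derivative.} The first equation gives
\[
(\mathcal L+g^2Q)(\tilde u-u)
=w\varphi+\dv\big((g^2-1)\nabla u\big)-(g^2-1)Qu .
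\]
By (E3) and $u\in W^{1,\infty}$, the right-hand side has $H^{-1}$ norm at most
$C\|w\|$. The operator $A_{\cd}:(H^1_0)^m\to(H^{-1})^m$ is invertible: it is
Fredholm of index zero, and its kernel lies in $V^m$ by (E3) and (E1). The operator
$\mathcal L+g^2Q$ differs from it by at most $C\|w\|_\infty$ in norm. The same
argument applies to $\tilde p$. So, for small $\rho$,
\begin{equation}\label{H1}
\|\tilde u-u\|_{H^1}+\|\tilde p-p\|_{H^1}\le C\|w\| .
\end{equation}

We also need $\|\nabla\tilde p\|_\infty\le C$. The second equation in
\eqref{tilde} reads
\[
\tilde p=K\big(R/g-Q^T\tilde p\big)+N\tilde p,\qquad
Nv=K\big(2g^{-1}\nabla w\cdot\nabla v\big),
\]
and $R/g-Q^T\tilde p$ is bounded in $L^r$. Since $\|\nabla w\|_{L^6}\le C\rho$ and
$r\le6$, (E1) and (E2) show that, for small $\rho$, $N$ has norm at most $1/2$ both
on $V$ and on $V\cap W^{1,\infty}$. The Neumann series for $\tilde p$ converges in
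both spaces and gives the bound.

\emph{Step 3: their product gains a second derivative.} Let
$n=\tilde u\cdot\tilde p\in V$. By the product rule and \eqref{tilde},
\[
\mathcal Ln=g\,\Theta(e)-2g^2\,\Xi(e),\qquad
\Theta(e)=\varphi\cdot\tilde p+R\cdot\tilde u,\qquad
\Xi(e)=\nabla\tilde u:\nabla\tilde p+\tilde p\cdot Q\tilde u .
\]
We use \eqref{stat} twice. First, $n=0$ for $e=0$, so $\Theta(0)=2\Xi(0)$. Second,
the term with $\cd$ drops out of $\Xi(0)$, so that
$\Xi(0)=\nabla u:\nabla p+p\cdot Mu$ is bounded. Thus
\[
\mathcal Ln=g\big(\Theta(e)-\Theta(0)\big)-2g^2\big(\Xi(e)-\Xi(0)\big)
-2gw\,\Xi(0),
\]
where
\begin{align*}
\Theta(e)-\Theta(0)&=\varphi\cdot(\tilde p-p)+R\cdot(\tilde u-u),\\
\Xi(e)-\Xi(0)&=\nabla(\tilde u-u):\nabla\tilde p+\nabla u:\nabla(\tilde p-p)
+(\tilde p-p)\cdot Q\tilde u+p\cdot Q(\tilde u-u).
\end{align*}
By Step 2 and (E3), every term has $L^2$ norm at most $C\|w\|$. By \eqref{liou},
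\[
u_c\cdot p_c=g^2n=g\,(-\Delta+e)^{-1}\big(g^{-1}\mathcal Ln\big).
\]
Now (E1) and \eqref{w} give \eqref{goal}.
\end{proof}

Let $L\ge1$ be a bound for the constants $C$ in \eqref{J} and $C\|R\|_{L^r}$ in
\eqref{R}, and put $L_1=L+L^2$. Because complex perturbations were allowed, the
Lipschitz bound \eqref{R} improves to a remainder estimate.

\begin{lemma}\label{lcone}
Under Assumption \ref{ass}, for complex $e$ with $\|e\|<\rho$,
\begin{gather}
\|\nabla f(\cd+e)\|_V\le L_1\|Ke\|,\qquad\|He\|_V\le L_1\|Ke\|,\label{lip}\\
\|\nabla f(\cd+e)-He\|_V\le\frac{2L_1}\rho\,\|e\|\,\|Ke\| .\label{newcone}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{J}, $\|F(\cd+e)-u\|\le L\|Ke\|$. Since
\[
\ip{\nabla f(\cd+e)}h=\ip{R+F(\cd+e)-u}{J(\cd+e)h},
\]
the first bound follows from Theorem \ref{curv}. The function
$\phi(t)=t^{-1}\ip{\nabla f(\cd+te)}h$ is then holomorphic for $|t|<\rho/\|e\|$ and
bounded by $L_1\|Ke\|\|Kh\|$, with $\phi(0)=\ip{He}h$. This gives the second bound.
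The Schwarz lemma for $\phi-\phi(0)$, at $t=1$, gives \eqref{newcone}.
\end{proof}

By \eqref{J}, $\|\cdot\|_V$ is equivalent to $\|B^{-1/2}\cdot\|$. So a cone
condition does hold at $\cd$, once gradients are measured in the norm that defines
the elliptical trust region of \cite{BR}.

We call $\cd$ \emph{nondegenerate} if, for some $\mu\in(0,1]$,
\begin{equation}\label{nd}
\ip{Hh}h\ge\mu\|Kh\|^2\quad\text{for all real }h .
\end{equation}
The problem remains ill-posed, since $H$ is compact. The next result shows how
little \eqref{nd} excludes. The number $t^*\|R\|$ is the radius of curvature known
from the finite-dimensional theory \cite{RW}; the point here is that it is
positive.

\begin{proposition}\label{threshold}
Let Assumption \ref{ass} hold with $R\neq0$, and consider the data $y_t=u-tR$,
$t\ge0$. There is $t^*\in(0,\infty]$, with $t^*\ge1/(C\|R\|_{L^r})$, such that:
\begin{itemize}
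\item[(i)] for $t<t^*$, $\cd$ is nondegenerate and a strict local minimizer;
\item[(ii)] for $t>t^*$, $\cd$ is not a local minimizer;
\item[(iii)] if $t^*<\infty$, there are data $y^{(n)}$ with stationary points
$c^{(n)}\to\cd$, $c^{(n)}\ne\cd$, such that
$\|y^{(n)}-y_{t^*}\|=o(\|K(c^{(n)}-\cd)\|)$.
\end{itemize}
\end{proposition}
\begin{proof}
The data $y_t$ satisfy Assumption \ref{ass}, and their Hessian is $B+tS$. Define
\[
1/t^*=\sup_{h\ne0}\ \max\{0,-\ip{Sh}h\}/\ip{Bh}h .
\]
Taking $e=sh$ and $s\to0$ in \eqref{R} gives
$|\ip{Sh}h|\le C\|R\|_{L^r}\ip{Bh}h$, hence the bound on $t^*$. For $t<t^*$ we have
$B+tS\ge(1-t/t^*)B$, which gives \eqref{nd}. Integrating \eqref{newcone} along a
segment then gives $f(\cd+e)-f(\cd)\ge\frac\mu4\|Ke\|^2$ for small $e$. For $t>t^*$
the Hessian has a negative direction.

Let $t=t^*$, and let $f$ and $H$ refer to $y_{t^*}$. Then $H\ge0$, and there are
$e_n\to0$, $e_n\ne0$, with $\ip{He_n}{e_n}=o(\|Ke_n\|^2)$. The Cauchy--Schwarz
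inequality for $H$ and \eqref{lip} give $\|He_n\|_V=o(\|Ke_n\|)$. By
\eqref{newcone}, the same is true of $\|\nabla f(c^{(n)})\|_V$, where
$c^{(n)}=\cd+e_n$. Let $z_n$ be the orthogonal projection of $F(c^{(n)})-y_{t^*}$
on the closure of the range of $J(c^{(n)})$. By \eqref{J},
$\|z_n\|\le L\|\nabla f(c^{(n)})\|_V$, and $c^{(n)}$ is stationary for
$y^{(n)}=y_{t^*}+z_n$.
\end{proof}

Along each ray of residuals, \eqref{nd} thus excludes at most one datum for which
$\cd$ is a minimizer. At that datum, stationary points are not Lipschitz stable
even in the weak norm $\|K\cdot\|$.

\section{A regularizing Lanczos trust-region approach}\label{s4}
Fix an initial guess $c_0$. For $\alpha>0$ let $P_\alpha=K^2+\alpha I$ and
\[
T_\alpha(c)=f_\delta(c)+\frac\alpha2\|c-c_0\|^2,\qquad
\|h\|_\alpha=\|P_\alpha^{1/2}h\|,\qquad
\|v\|_\alpha^*=\|P_\alpha^{-1/2}v\| .
\]
Thus $\|h\|_\alpha^2=\|Kh\|^2+\alpha\|h\|^2$ and $\|v\|_\alpha^*\le\|v\|_V$. The
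method monitors two computable quantities,
\[
G_\alpha(c)=\|\nabla T_\alpha(c)\|_\alpha^*,\qquad
D(c)=\|\nabla f_\delta(c)\|_V=\|\Delta(\nabla f_\delta(c))\| .
\]
The second one replaces the residual norm, which does not tend to zero.

\begin{algorithm}[ht]
\caption{$k$-th stage of the method, $k=0,1,\dots$}\label{alg}
Given $c_k$, $\delta>0$, $\alpha_0>0$, $\tau\ge2$, $q,\eta,\gamma\in(0,1)$,
$0<C_{\min}\le C_{\max}$.
\begin{description}
\item[1.] Set $\alpha=\alpha_k=q^k\alpha_0$ and $c=c_k$.
\item[2.] While $G_\alpha(c)>\max\{\delta,D(c)/\tau\}$, take a trust-region step:
\begin{description}
\item[2.1] Choose any $\ell\ge1$ and a radius
$\varrho\in[C_{\min}G_\alpha(c),C_{\max}G_\alpha(c)]$. Let $\mathcal K$ be the span
of $\big(P_\alpha^{-1}(J(c)^*J(c)+\alpha I)\big)^jP_\alpha^{-1}\nabla T_\alpha(c)$,
$0\le j<\ell$.
\item[2.2] Over $h\in\mathcal K$, $\|h\|_\alpha\le\varrho$, minimize
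$\Phi(h)=\ip{\nabla T_\alpha(c)}h+\frac12\|J(c)h\|^2+\frac\alpha2\|h\|^2$.
\item[2.3] If $T_\alpha(c+h)-T_\alpha(c)\le\eta\,\Phi(h)$, replace $c$ by $c+h$.
Otherwise replace $\varrho$ by $\gamma\varrho$ and return to 2.2.
\end{description}
\item[3.] Set $c_{k+1}=c$. If $D(c_{k+1})\le\tau\delta$, stop and return
$c^\delta=c_{k+1}$.
\end{description}
\end{algorithm}

The preconditioned Lanczos process reduces Step 2.2 to a tridiagonal problem of
size at most $\ell$ \cite{GLRT}. Products with $J(c)$ and $J(c)^*$ need one solve
with $A_c$ or $A_c^T$. On real functions,
\[
P_\alpha^{-1}=\alpha^{-1}\big(I-\operatorname{Re}(I-i\sqrt\alpha\,\Delta)^{-1}\big),
\]
which is one shifted Dirichlet problem. No second derivative of $F$ is used.

\section{Theoretical analysis: convergence and complexity}\label{s5}
In this section and the next, Assumption \ref{ass} and \eqref{nd} are in force.
Constants depend only on $\rho,L,\mu,\|K\|$ and on
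$\alpha_0,q,\eta,\gamma,C_{\min},C_{\max}$. They do not depend on $\alpha$,
$\delta$, $\tau$, $c_0$ or the Krylov dimensions. We put
\[
\varepsilon=\frac{\mu\rho}{20L_1},\qquad\Lambda=L_1+1,\qquad
\mathcal E_\alpha=\{c:\|c-\cd\|_\alpha\le\varepsilon\sqrt\alpha\},
\]
and, with $e_0=c_0-\cd$,
\[
a(\alpha)=\sqrt\alpha\,\|e_0\|_\alpha^* .
\]
By the spectral theorem, $a$ is nondecreasing, $a(\alpha)\le\|e_0\|$,
$a(\alpha/q)\le q^{-1/2}a(\alpha)$, and $a(\alpha)\to0$ as $\alpha\to0$.

We have $\nabla f_\delta-\nabla f=J^*(y-y^\delta)$, and this term has $V$ norm at
most $L\delta$. Also $\|He\|_V\ge\mu\|Ke\|$ for real $e$, by \eqref{nd}. So Lemma
\ref{lcone} gives
\begin{equation}\label{D}
\tfrac\mu2\|K(c-\cd)\|-L\delta\le D(c)\le L_1\|K(c-\cd)\|+L\delta
\qquad\text{if }\|c-\cd\|\le\varepsilon .
\end{equation}
This applies on every $\mathcal E_\alpha$. Although $f$ is not convex near $\cd$,
the functional $T_\alpha$ is uniformly well conditioned on these ellipsoids.

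\begin{lemma}\label{cond}
If $\delta\le\varepsilon\sqrt\alpha$ and $c\in\mathcal E_\alpha$, then
\[
\tfrac\mu2\|h\|_\alpha^2\le\ip{\nabla^2T_\alpha(c)h}h\le\Lambda\|h\|_\alpha^2
\quad\text{for all real }h .
\]
\end{lemma}
\begin{proof}
Let $e=c-\cd$ and $\|h\|_\alpha=1$. Then
\[
\ip{\nabla^2T_\alpha(c)h}h=\ip{(H+\alpha I)h}h+\phi_1'(0)+\phi_2'(0),
\]
where
\[
\phi_1(t)=\ip{\nabla f(c+th)-H(e+th)}h,\qquad
\phi_2(t)=\ip{y-y^\delta}{J(c+th)h}.
\]
The first term lies in $[\mu,L_1]$. For complex $|t|\le\varepsilon\sqrt\alpha$ we
have $\|e+th\|\le2\varepsilon$ and $\|K(e+th)\|\le2\varepsilon\sqrt\alpha$, so
$|\phi_1(t)|\le8L_1\varepsilon^2\sqrt\alpha/\rho$ by \eqref{newcone}. For
$|t|\le\rho\sqrt\alpha/2$ we have $|\phi_2(t)|\le L\delta$. Cauchy's estimate gives
$|\phi_1'(0)|+|\phi_2'(0)|\le10L_1\varepsilon/\rho=\mu/2$.
\end{proof}

We shall also use
\begin{equation}\label{centre}
\nabla T_\alpha(\cd)=J(\cd)^*(y-y^\delta)-\alpha e_0,\qquad
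G_\alpha(\cd)\le L\delta+\sqrt\alpha\,a(\alpha).
\end{equation}

\begin{lemma}\label{stage}
There are $\varepsilon_1\in(0,\varepsilon]$, $\theta\in(0,1)$ and $C$ with the
following property. Suppose that
\begin{equation}\label{start}
\|z_0-\cd\|_\alpha+\sqrt\alpha\,a(\alpha)+L\delta\le\varepsilon_1\sqrt\alpha,
\end{equation}
and let $z_1,z_2,\dots$ be generated from $z_0$ by Steps 2.1--2.3. Then all
iterates and trial points lie in $\mathcal E_\alpha$, each step tries at most $C$
radii, and $G_\alpha(z_n)\le C\theta^nG_\alpha(z_0)$.
\end{lemma}
\begin{proof}
Let $E$ be the left-hand side of \eqref{start}. Let $c\in\mathcal E_\alpha$ satisfy
$T_\alpha(c)\le T_\alpha(z_0)$, and put $G=G_\alpha(c)$. Taylor expansion at $\cd$,
Lemma \ref{cond} and \eqref{centre} give
\[
\tfrac\mu4\|c-\cd\|_\alpha^2-E\|c-\cd\|_\alpha
\le T_\alpha(z_0)-T_\alpha(\cd)\le(1+\tfrac\Lambda2)E^2 .
\]
Hence $\|c-\cd\|_\alpha\le CE$ and $G\le CE$. Trial steps from $c$ have length at
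most $C_{\max}G$, so they stay in $\mathcal E_\alpha$ if $\varepsilon_1$ is small.
Accepted steps decrease $T_\alpha$, so by induction this applies to every $z_n$.

The Hessian of $\Phi$ lies between $0$ and $\Lambda P_\alpha$, and $\mathcal K$
contains $P_\alpha^{-1}\nabla T_\alpha(c)$. Comparison with the best step in this
direction, and Lemma \ref{cond}, give
\[
-\Phi(h)\ge\tfrac12G\min\{\varrho,G/\Lambda\},\qquad
T_\alpha(c+h)-T_\alpha(c)-\Phi(h)\le\tfrac\Lambda2\varrho^2 .
\]
So every radius $\varrho\le(1-\eta)G/\Lambda$ is accepted. This bounds the number
of trials, and the accepted radius is at least
$\min\{C_{\min},\gamma(1-\eta)/\Lambda\}G$. The step therefore decreases
$T_\alpha$ by at least $\kappa G^2$, for a constant $\kappa\in(0,1)$.

Let $T_*=\inf_{\mathcal E_\alpha}T_\alpha$. This decrease and strong convexity give
$\kappa G^2\le T_\alpha(c)-T_*\le G^2/\mu$. Consequently
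\[
\kappa\,G_\alpha(z_n)^2\le T_\alpha(z_n)-T_*
\le(1-\kappa\mu)^nG_\alpha(z_0)^2/\mu .\qedhere
\]
\end{proof}

\begin{theorem}\label{complexity}
Let Assumption \ref{ass} and \eqref{nd} hold. There are
$\varepsilon_0,\tau_0,C>0$ such that, if
\begin{equation}\label{hyp}
\|c_0-\cd\|\le\varepsilon_0,\qquad0<\delta\le\varepsilon_0,\qquad\tau\ge\tau_0,
\end{equation}
then Algorithm \ref{alg} is well defined, for any choice of the Krylov dimensions,
and stops at a stage $k_*\le C(1+|\log\delta|)$. In total it uses at most
$C(1+|\log\delta|)\log\tau$ trust-region steps and evaluations of $F$. The iterates
of stage $k$ lie in $\mathcal E_{\alpha_k}$, we have
$\delta\le\varepsilon\sqrt{\alpha_k}$ for $k\le k_*$, and
\begin{equation}\label{before}
\tau\delta\le C\sqrt{\alpha_k}\,a(\alpha_k)\qquad\text{for }k<k_* .
\end{equation}
\end{theorem}
\begin{proof}
We show by induction that \eqref{start} holds at the beginning of each stage. For
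$k=0$ this follows from \eqref{hyp} if $\varepsilon_0$ is small. Suppose that it
holds at stage $k$. By Lemma \ref{stage} and $\delta>0$, the stage ends at some
$c_{k+1}\in\mathcal E_{\alpha_k}$.

Assume that the method does not stop there, and put $D=D(c_{k+1})$ and
$b=\sqrt{\alpha_k}\,a(\alpha_k)$. Then $\delta<D/\tau$ and
$G_{\alpha_k}(c_{k+1})\le D/\tau$. Strong convexity, \eqref{centre} and \eqref{D}
give
\[
\tfrac\mu2\|c_{k+1}-\cd\|_{\alpha_k}\le b+(1+L)D/\tau,\qquad
D\le L_1\|c_{k+1}-\cd\|_{\alpha_k}+LD/\tau .
\]
With $\tau_0=2L+4L_1(1+L)/\mu$ we obtain
\[
\tau\delta<D\le4L_1b/\mu,\qquad\|c_{k+1}-\cd\|_{\alpha_k}\le Cb .
\]
Since $b\le q^{-1/2}\varepsilon_0\sqrt{\alpha_{k+1}}$, condition \eqref{start}
holds at stage $k+1$ if $\varepsilon_0$ is small. We have also proved
\eqref{before}. As $\alpha_k=q^k\alpha_0$, it implies the bound on $k_*$.

It remains to count the steps. Let $n_k$ be their number in stage $k$, and put
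\[
\omega_k=\max\{\delta,D(c_k),G_{\alpha_k}(c_k)\}\quad(k\le k_*),\qquad
\omega_{k_*+1}=\delta .
\]
We have $G_{\alpha_0}(c_0)\le D(c_0)$, so $\omega_0\le C$ by \eqref{D}. For
$1\le k\le k_*$, the identity
$\nabla T_{\alpha_k}=q\nabla T_{\alpha_{k-1}}+(1-q)\nabla f_\delta$ and the bound
$\|\cdot\|^*_{\alpha_k}\le q^{-1/2}\|\cdot\|^*_{\alpha_{k-1}}$ give
$\omega_k\le2D(c_k)$. We claim that
\begin{equation}\label{tele}
\omega_{k+1}\le C\tau\,\theta^{n_k}\omega_k,\qquad0\le k\le k_* .
\end{equation}
This is clear if $n_k=0$. Otherwise let $z$ be the iterate preceding $c_{k+1}$,
and let $G=G_{\alpha_k}(z)\le C\theta^{n_k}\omega_k$. The loop did not end at $z$,
so $\delta<G$ and $D(z)<\tau G$. By \eqref{D}, $\|K(z-\cd)\|\le C\tau G$. The last
step has length at most $C_{\max}G$, so \eqref{D} gives $D(c_{k+1})\le C\tau G$.
This proves \eqref{tele}. Multiplying over $k$ yields
$\delta\le(C\tau)^{k_*+1}\theta^{\sum n_k}\omega_0$, and we take logarithms.
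\end{proof}

For bounded Krylov dimensions and fixed $\tau$, the whole computation consists of
$O(|\log\delta|)$ linear elliptic solves.

\section{Theoretical analysis: regularizing properties}\label{s6}
\begin{theorem}\label{main}
Let Assumption \ref{ass}, \eqref{nd} and \eqref{hyp} hold. For every
$y^\delta\in(L^2)^m$ with $\|y-y^\delta\|\le\delta$, the output of Algorithm
\ref{alg} satisfies
\begin{equation}\label{oracle}
\|F(c^\delta)-F(\cd)\|\le C\tau\delta,\qquad
\|c^\delta-\cd\|\le C\inf_{0<\beta\le\alpha_0}
\Big(a(\beta)+\frac{\tau\delta}{\sqrt\beta}\Big).
\end{equation}
In particular, for fixed $\tau$ and $c_0$, we have $c^\delta\to\cd$ in $L^2$ as
$\delta\to0$. If $c_0-\cd=K^\nu v$ with $v\in L^2$ and $0<\nu\le1$, then
\[
\|c^\delta-\cd\|=O\big(\delta^{\nu/(\nu+1)}\big).
\]
\end{theorem}
\begin{proof}
Let $e=c^\delta-\cd$ and $\alpha=\alpha_{k_*}$. At termination
$D(c^\delta)\le\tau\delta$, and hence $G_\alpha(c^\delta)\le\delta$. By \eqref{D},
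$\|Ke\|\le C\tau\delta$. With \eqref{J}, this gives the first estimate.

Lemma \ref{cond} and \eqref{centre} give
\[
\tfrac\mu2\|e\|_\alpha^2\le\ip{\nabla T_\alpha(c^\delta)-\nabla T_\alpha(\cd)}e
\le(1+L)\delta\|e\|_\alpha+\alpha\ip{e_0}e .
\]
Therefore $\|e\|^2\le C\delta^2/\alpha+C|\ip{e_0}e|$. For every $\beta>0$,
\[
|\ip{e_0}e|\le\|e_0\|_\beta^*\|e\|_\beta
\le a(\beta)\big(\|e\|+C\tau\delta/\sqrt\beta\big),
\]
and it follows that
\[
\|e\|\le C\big(\delta/\sqrt\alpha+a(\beta)+\tau\delta/\sqrt\beta\big).
\]
If $\beta\le\alpha$, the first term is at most the third. If
$\alpha<\beta\le\alpha_0$, then $k_*\ge1$, and \eqref{before} for $k=k_*-1$ gives
$\delta/\sqrt\alpha\le Ca(\alpha/q)\le Ca(\alpha)\le Ca(\beta)$. This proves
\eqref{oracle}.

Convergence follows from $a(\beta)\to0$. If $e_0=K^\nu v$, the spectral theorem
gives $a(\beta)\le\beta^{\nu/2}\|v\|$, and we take $\beta=\delta^{2/(\nu+1)}$.
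\end{proof}

\begin{remark}[Optimality]
The exponent cannot be improved, even for zero residual. Let $c_0$ satisfy
Assumption \ref{ass} with $y=F(c_0)$, and let $(\lambda_n,\phi_n)$ be the
normalized Dirichlet eigenpairs of $-\Delta$. For large $n$ the potentials
$c_\pm=c_0\pm K^\nu\phi_n$ satisfy
$\|F(c_\pm)-F(c_0)\|\le\delta_n:=L\lambda_n^{-\nu-1}$. Given the data $F(c_0)$ and
the level $\delta_n$, any method misses one of $c_\pm$ by at least
$\lambda_n^{-\nu}\asymp\delta_n^{\nu/(\nu+1)}$.
\end{remark}

\begin{remark}[The constant $\tau$]
As in \cite{BDR}, the threshold $\tau_0$ is not known in practice. The constants
above do not depend on $\tau$, so one may let $\tau=\tau(\delta)$ tend to infinity
arbitrarily slowly. The rates then hold for small $\delta$, up to the factor
$\tau(\delta)$.
\end{remark}

\begin{remark}[Other problems]
From Lemma \ref{lcone} on, the proofs of the lemmas, of Proposition
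\ref{threshold} and of the theorems use only holomorphy, \eqref{J} and a bound
$|\ip R{J(\cd+e)h}|\le L\|Ke\|\|Kh\|$. They apply to any map between Hilbert spaces
with these properties, for a bounded, positive, injective operator $K$ and
$\|\cdot\|_V=\|K^{-1}\cdot\|$.
\end{remark}

\section{Examples}\label{s7}
Take $m=2$, $M=0$, a constant $\cd=k^2\ge0$, and $u=\zeta=(1,x_1)$,
$\varphi=k^2u$. Write $A=-\Delta+k^2$. For $\psi\in V$, the function
$p=\psi\,(-x_1,1)$ satisfies \eqref{stat}, so $\cd$ is stationary with residual
$R=Ap$.

For $h=Aw$, $w\in V$, we have $J(\cd)h=-(w,\ x_1w+2A^{-1}\partial_1w)$. Hence
$\ip{Sh}h=4\ip{Aw}{\psi A^{-1}\partial_1w}$, and integration by parts gives
\begin{equation}\label{S}
\ip{Sh}h=-2\int\partial_1\psi\,w^2-8\int w\,\nabla\psi\cdot\nabla A^{-1}\partial_1w
-4\int w\,\Delta\psi\,A^{-1}\partial_1w .
\end{equation}
Choose $w=A\phi$, where $\phi=\lambda^{-2}\chi\cos\lambda x_j$ and
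$0\ne\chi\in C_c^\infty(\Omega)$. Then $A^{-1}\partial_1w=\partial_1\phi$, and as
$\lambda\to\infty$
\begin{equation}\label{symbol}
\frac{\ip{Sh}h}{\ip{Bh}h}\longrightarrow
s_j\,\frac{\int\chi^2\partial_1\psi}{\int\chi^2(1+x_1^2)},\qquad
s_1=6,\quad s_j=-2\ \ (j\ge2).
\end{equation}

\subsection{The exponent $r>d$ is sharp}
Let $d=2$ or $3$. There is a compactly supported $\psi\in W^{2,d}(\Omega)$ with
$\partial_1\psi$ unbounded, for instance a translated cut-off of
$x_1\log\log(1/|x|)$. Then $R\in(L^d)^2$. Since $s_1$ and $s_2$ have opposite
signs, \eqref{symbol} shows that $\ip{Sh}h/\ip{Bh}h$ is unbounded below. So
\eqref{R} fails for $r=d$. Moreover, $\cd$ is not a local minimizer for the
residual $tR$, however small $t>0$ is.

\subsection{A solution outside the small residual regime}
Let $\Omega=(0,1)$. Choose $b\in C_c^\infty(\Omega)$ with $\max b^2=0.4$ and
$\epsilon:=\int b^2\le0.01$. Define $\psi\in V$ by $\psi'=b^2-\epsilon$, and let
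$k$ be large.

The operator $\Pi=-\partial A^{-1}\partial$ equals $I-k^2N$, where $N$ is the
Neumann resolvent $(-\partial^2+k^2)^{-1}$. Thus $0\le\Pi\le I$. The identity
$Nb-bN=N(2b'\partial+b'')N$ shows that $\|\Pi b-b\Pi\|=O(1/k)$, and also
$\|A^{-1}\partial\|=O(1/k)$. By \eqref{S},
\[
\ip{Sh}h\ge-2\|bw\|^2+8\ip{\Pi bw}{bw}-\big(6\epsilon+O(1/k)\big)\|w\|^2
\ge-0.9\|w\|^2 .
\]
Since $\ip{Bh}h\ge\|w\|^2$, the point $\cd$ is nondegenerate, and Theorem
\ref{main} applies. On the other hand, \eqref{symbol} with $\chi$ concentrated at a
maximum of $b^2$ gives
\[
\sup_h\ip{Sh}h/\ip{Bh}h\ge6\cdot0.39/2>1 .
\]
The small residual condition $\|B^{-1/2}SB^{-1/2}\|<1$ of the classical
Gauss--Newton theory is violated.

\section{Conclusions}
For the identification of a potential from several interior measurements,
conditions \eqref{weak} and \eqref{cone} are false, but they are not needed. Under
Assumption \ref{ass}, stationarity bounds the curvature in the direction of the
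residual. Near a nondegenerate minimizer this gives a computable stopping rule, the
rates of the zero residual case for $0<\nu\le1$, and a logarithmic number of
Gauss--Newton steps. The results are local, assume that a solution exists, and are
stated in function space. We have not treated discretization errors, boundary
observations or coefficients in the principal part of the equation.

\end{document}
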